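\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\tz}{\theta_0}
\newcommand{\tes}{\hat\theta_n}
\newcommand{\lx}{X^\star}
\newcommand{\ly}{Y^\star}
\newcommand{\sumj}{\sum_{j=1}^n}
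\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[Coverage error of robustified quasi-likelihood inference]
{Coverage error of robustified Gaussian quasi-likelihood inference for volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study confidence sets based on the density-power and H\"older-based volatility estimators of Eguchi and Masuda. Their model leaves the jump mechanism unspecified, so that a jump of the covariate may react to the estimation error. We determine how much coverage can be lost in this way. For bounded elliptic models, the error $e_n$ of the normal approximation to the Studentized estimator satisfies $\sum_k\max_{2^k\le n<2^{k+1}}e_n^2\le C$, with a constant that does not depend on the mechanism. Conversely, any sequence for which this sum is finite is eventually exceeded by the undercoverage caused by a single covariate jump of bounded intensity. Thus the worst persistent error is $(\log n)^{-1/2}$ up to iterated logarithms, which are settled by an integral test. The upper bound rests on a quantitative mixed normal limit theorem that needs neither Malliavin regularity nor an independence structure for the random covariance.
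\end{abstract}

\maketitle

\section{Introduction}

Suppose that a response $\ly$ and a covariate $\lx$ obey
\begin{align}
\ly_t&=\ly_0+\int_0^t\mu_s\,ds+\int_0^t\sigma(\lx_{s-},\theta)\,dw_s+J_t,\label{Y}\\
\lx_t&=\lx_0+\int_0^t\mu'_s\,ds+\int_0^t\sigma'_{s}\,dw'_s+J'_t,\label{X}
\end{align}
where $w'=(w,w^\dagger)$ is a Wiener process and $J,J'$ are finite-activity jump processes, and that they are recorded at the times $t_j=j/n\in[0,1]$ with occasional spike noise. Eguchi and Masuda \cite{EM25} introduced two robustified Gaussian quasi-likelihood functions (GQLFs) for $\theta$. They proved that the maximizers are asymptotically mixed normal, which yields confidence sets by Studentization. Related recent work treats model selection \cite{EM26}, the $\gamma$-divergence \cite{NS26}, and multivariate diffusions \cite{Bar26}.

Two features of \cite{EM25} lead to our question. First, jumps may be produced by any adapted mechanism, as long as they are rare. Second, the asymptotic covariance is free of the spikes but not of the jumps. Tapering discards the increment containing a jump of $\lx$, but the jump still changes the information in every later increment. A jump triggered by the past of $\ly$ can therefore make the standard error depend on the estimation error, as optional stopping does in sequential trials \cite{AMR69}. Stable convergence \cite{Jac97} says that the effect vanishes as $n\to\infty$ for each mechanism. We ask how slowly it can vanish.

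The available error bounds of this type include the following.
\begin{itemize}
\item \textit{Non-random limit variance.}
The martingale Berry--Esseen theorems of \cite{HB70} and \cite{Bol82} concern this case. For i.i.d.\ sums conditioned on an event, \cite{LR84} shows that the rate depends on how well the event is approximated by the first summands.
\item \textit{Smooth Wiener functionals.}
Asymptotic expansions with mixed normal limits are given in \cite{Yos13} and \cite{PY16}, and normal-mixture approximations in \cite{NNP16} and \cite{Koi19}. They require Malliavin differentiability of the random covariance.
\item \textit{Functionals of L\'evy processes.}
Rates up to $n^{-1/2}$ in a smooth metric are obtained in \cite{AJP} by Stein's method, using independence of the increments. Remark 3.9 there regards a general martingale setting as out of reach.
\end{itemize}
None of these covers an unspecified adapted mechanism.

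Our objective is to give a sharp answer in that generality. Let $e_n$ be the error of the normal approximation to the Studentized estimator, measured over convex sets. Theorem \ref{thm:upper} states that
\begin{equation}\label{intro}
\sum_{k\ge0}\ \max_{2^k\le n<2^{k+1}}e_n^2\le C,
\end{equation}
where $C$ does not depend on how the jumps, the spikes and the nuisance coefficients react to the past. Theorem \ref{thm:lower} states that no better bound holds: every sequence with a finite sum \eqref{intro} is eventually exceeded by the undercoverage in a model with at most one jump. For example, an undercoverage of $(\log n)^{-1/2}(\log\log n)^{-\gamma}$ for all large $n$ is possible if and only if $\gamma>1/2$. We are not aware of an earlier bound of the form \eqref{intro} for a mixed normal limit.

The main step shows that conditioning on an event $A$ biases the scores at all dyadic frequencies together by a total squared amount of order at most $\log(1/P[A])$. Several tools are borrowed. The link between stable limits and near-orthogonality goes back to R\'enyi \cite{Ren58}, and the description of entropy by a drift to F\"ollmer \cite{Fol85}. Bounding selection bias by entropy, and chaining such bounds, are ideas of \cite{RZ20} and \cite{AAV18}. The lower bound adapts the construction of bounded functions with prescribed lacunary Fourier coefficients in \cite{SZ47}.

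Section \ref{sec:model} describes the model and a toy calculation. Section \ref{sec:main} recalls the estimators and states the results, and Section \ref{sec:ex} gives an example. Appendix \ref{app:aux} proves the quantitative limit theorem, and Appendices \ref{app:upper} and \ref{app:lower} prove the two main theorems.

\subsection*{Basic notation and convention}
The positive constants $C,c,\delta$ may change between lines. They depend only on the dimensions, the parametric family, the true value, the statistical procedure, and the numerical bounds in the assumptions. We write $a\lesssim b$ for $a\le Cb$. The symbol $|\cdot|$ is the Euclidean or operator norm, $\|\cdot\|_2$ is the $L^2$-norm, $A^{\otimes2}=AA^\top$, and symmetric matrices carry the positive semidefinite order. We call $\OO_k=\{n\in\mathbb N:2^k\le n<2^{k+1}\}$ the $k$th \emph{octave} and put
\[
\|a\|_*=\Big(\sum_{k\ge0}\max_{n\in\OO_k}a_n^2\Big)^{1/2}.
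\]
This norm is finite for $a_n=n^{-\delta}$ and for $a_n=1/\log(2n)$.

The $N(0,S)$-density is $\phi(\cdot;S)$, and $\phi=\phi(\cdot;I)$. The letters $\eta,\eta'$ denote standard normal vectors independent of everything else. For a random vector $\xi$, let
\[
\rho(\xi)=\sup_{\sK}\big|P[\xi\in\sK]-P[\eta\in\sK]\big|,
\]
where $\sK$ runs over the convex Borel sets. Uniformly in such $\sK$ and in $\ve>0$,
\begin{equation}\label{shell}
P[\dist(\eta,\p\sK)\le\ve]\lesssim\ve;
\end{equation}
see \cite[Section 3]{BR76}. Inner and outer parallel sets of $\sK$ are convex, so
\begin{equation}\label{perturb}
\rho(\xi')\le\rho(\xi)+C\ve+P[|\xi'-\xi|>\ve].
\end{equation}

\section{Volatility regression with an unspecified jump mechanism}\label{sec:model}

\subsection{Setup and assumptions}

We work on a stochastic basis $(\Omega,\F,(\F_t)_{t\le1},P)$ with the usual conditions. Equations \eqref{Y} and \eqref{X} hold with $\theta=\tz\in\Theta$, where $\Theta\subset\R^p$ is a bounded convex domain. The processes $\ly$ and $w$ are $d$-dimensional, $\lx$ is $d'$-dimensional, and $w'$ is an $(\F_t)$-Wiener process. We take $\sigma=S^{1/2}$ for a known matrix function $S$. The processes $\mu,\mu',\sigma',J,J'$ are c\`adl\`ag and adapted, and the last two are piecewise constant. The data are
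\[
X_{t_j}=\lx_{t_j}+\Upsilon'_{n,j},\qquad Y_{t_j}=\ly_{t_j}+\Upsilon_{n,j},\qquad 0\le j\le n,
\]
with random spikes $\Upsilon_{n,j},\Upsilon'_{n,j}$. Put $\II_j=(t_{j-1},t_j]$ and write $\Delta_j$ for the increment over $\II_j$. As in \cite{EM25}, let $G_j$ be the event that $J$ and $J'$ do not jump in $\II_j$, that $\Upsilon_{n,j}=\Upsilon_{n,j-1}$, and that $\Upsilon'_{n,j-1}=0$.

\begin{ass}[Diffusion coefficient]\label{A1}
The derivatives $\p_x^k\p_\theta^lS$, $0\le k\le2$, $0\le l\le4$, are bounded and continuous on $\R^{d'}\times\overline\Theta$, and $S\ge cI$.
\end{ass}

\begin{ass}[Nuisance coefficients]\label{A2}
For every $K>0$, $\sup_tE[|\mu_t|^K+|\mu'_t|^K+|\sigma'_t|^K]<\infty$. Moreover, $E[|\mu_t-\mu_s|^2+|\sigma'_t-\sigma'_s|^2]\le C|t-s|^c$.
\end{ass}

\begin{ass}[Contamination]\label{A3}
For some $\kappa\in(1/2,1]$ and all $n$, $\sumj P[G_j^c]\le Cn^{1-\kappa}$.
\end{ass}

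\begin{ass}[Identifiability]\label{A4}
We have $E[\log^+(1/\chi)]\le C$, where
\[
\chi=\inf_{\theta\ne\tz}\frac1{|\theta-\tz|^2}\int_0^1|S(\lx_t,\theta)-S(\lx_t,\tz)|^2dt.
\]
\end{ass}

\begin{ass}[Tapering parameter]\label{A5}
Either $\lam_n\equiv\lam_0>0$, or $\lam_n=n^{-\beta}$ with $0<\beta<\kappa-1/2$. In the second case we put $\lam_0=0$.
\end{ass}

These are quantitative versions of the conditions in \cite{EM25}. They are stronger in that $S$ is bounded and uniformly elliptic, the moduli of continuity and $\lam_n$ are powers, and $1/\chi$ has a logarithmic moment. The variable $\chi$ is a version of the nondegeneracy index of \cite{UY13}. Nothing is assumed about the sizes of the jumps and spikes, or about the way in which any ingredient depends on the past.

\subsection{Preliminary observation}

The following calculation is for motivation only. Let $p=1$, and let $\lx$ stay at $x_0$ until time $1/2$. At that time it jumps to $x_1$ with a probability $\pi$ that depends on the past of $w$. Let $v_0\neq v_1$ be the score variances at the two states, and let $\xi_n$ be the standardized score of the first half of the sample. The Studentized estimator is close to
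\[
\sqrt r\,\xi_n+\sqrt{1-r}\,\eta,
\]
where $r=v_0/(v_0+v_1)$ if the jump occurs and $r=1/2$ otherwise. The coverage error is then close to $E[\pi D(\xi_n)]$, where $D$ is the difference of the two conditional coverage probabilities and $E[D(\eta)]=0$.

Scores from distant octaves are almost independent. The errors are thus the coefficients of one bounded variable $\pi$ in an almost orthogonal system, and Bessel's inequality suggests \eqref{intro}. In the general model, however, the covariance has a continuum of values and is steered throughout $[0,1]$. There is no time that separates the score being watched from the score being reweighted.

\section{Studentized robustified estimators}\label{sec:main}

\subsection{The two quasi-likelihood functions}

Write $\mathsf d=\det S(x,\theta)$, $z=S(x,\theta)^{-1/2}y$ and $K_{\lam}=(2\pi)^{-d\lam/2}(\lam+1)^{-1-d/2}$. Up to additive constants, the density-power and H\"older-based GQLFs of \cite{EM25} are
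\[
\HH_n(\theta)=\sumj\zeta(X_{t_{j-1}},\sqrt n\,\Delta_jY,\theta;\lam_n),
\]
where, respectively,
\begin{align}
\zeta(x,y,\theta;\lam)&=\frac{\mathsf d^{-\varpi}\phi(z)^\lam-1}{\lam}-K_\lam\mathsf d^{-\varpi},&\varpi&=\frac\lam2,\label{dp}\\
\zeta(x,y,\theta;\lam)&=\frac{\mathsf d^{-\varpi}\phi(z)^\lam-1}{\lam},&\varpi&=\frac{\lam}{2(\lam+1)}.\label{ho}
\end{align}
Both extend continuously to $\lam=0$, where they give the ordinary GQLF. All statements below hold for either choice.

Let $\tes$ be a measurable maximizer of $\HH_n$ over $\overline\Theta$. Put
\begin{align*}
\Gamma(x,\theta;\lam)&=-\int\p_\theta^2\zeta(x,y,\theta;\lam)\,\phi(y;S(x,\theta))\,dy,\\
\Sigma(x,\theta;\lam)&=\int\{\p_\theta\zeta(x,y,\theta;\lam)\}^{\otimes2}\phi(y;S(x,\theta))\,dy,
\end{align*}
and let $\hat\Gamma_n,\hat\Sigma_n$ be the averages over $j\le n$ of their values at $(X_{t_{j-1}},\tes;\lam_n)$. For a fixed $q\times p$ matrix $\sR$ of rank $q$, define
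\[
T_n=\big(\sR\hat\Gamma_n^{-1}\hat\Sigma_n\hat\Gamma_n^{-1}\sR^\top\big)^{-1/2}\sqrt n\,\sR(\tes-\tz),
\qquad e_n=\rho(T_n),
\]
with $T_n=0$ if an inverse does not exist. The number $e_n$ bounds the coverage error of the Wald ellipsoid for $\sR\tz$ at every level. For $q=1$ this includes the coordinatewise intervals used in \cite{EM25}.

\subsection{Main results}

\begin{thm}\label{thm:upper}
Under Assumptions \ref{A1} to \ref{A5}, $\|e\|_*\le C$. The constant depends on the underlying processes only through the bounds in those assumptions.
\end{thm}

For a scalar parameter we have a dichotomy, which also shows that Theorem \ref{thm:upper} is sharp. Fix $\alpha\in(0,1)$ and define $z_\alpha$ by $P[|\eta|\le z_\alpha]=1-\alpha$ for scalar $\eta$.

\begin{thm}\label{thm:lower}
Let $p=1$ and $\sR=1$. Suppose that Assumptions \ref{A1} and \ref{A5} hold and that $|S(x,\theta)-S(x,\tz)|\ge c|\theta-\tz|$ for all $x,\theta$. Put $v(x)=\Sigma(x,\tz;\lam_0)$.
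\begin{enumerate}
\item If $v$ is constant, then $e_n\lesssim n^{-\delta}$ under Assumptions \ref{A2} and \ref{A3}.
\item Suppose that $v(x_0)\ne v(x_1)$, and let $a_n\ge0$ satisfy $\|a\|_*<\infty$. There is a stochastic basis with a stopping time $\tau$ such that $P[\tau\in\II_j\mid\F_{t_{j-1}}]\le2/n$ for all $n,j$, and such that in the spike-free model
\[
\lx_t=x_0+(x_1-x_0)1_{\{t\ge\tau\}},\qquad \ly_t=\int_0^t\sigma(\lx_{s-},\tz)\,dw_s,
\]
we have, for all sufficiently large $n$,
\begin{equation}\label{under}
P[|T_n|\le z_\alpha]\le1-\alpha-a_n.
\end{equation}
\end{enumerate}
\end{thm}

The model in (2) does not depend on $n$. It satisfies the assumptions of \cite{EM25}, and it satisfies ours with bounds that do not depend on $(a_n)$.

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{thm:upper}, the following holds.
\begin{enumerate}
\item At most $C\ve^{-2}$ octaves contain an $n$ with $e_n>\ve$. Outside a set of integers of logarithmic density zero, $e_n=o((\log n)^{-1/2})$.
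\end{enumerate}
For $S$ as in Theorem \ref{thm:lower}(2), and among models satisfying our assumptions, we also have:
\begin{enumerate}
\setcounter{enumi}{1}
\item For nonincreasing $a_n\ge0$, some model satisfies \eqref{under} for all large $n$ if and only if $\sum_na_n^2/n<\infty$.
\item For any $a_n\to0$, some model satisfies \eqref{under} for infinitely many $n$.
\end{enumerate}
\end{cor}

\begin{proof}
The count in (1) is immediate. By Kronecker's lemma, $K^{-1}\sum_{k\le K}k\max_{\OO_k}e_n^2\to0$, so $k\max_{\OO_k}e_n^2\to0$ along a set of $k$ of density one. For (2), Cauchy condensation shows that $\|a\|_*<\infty$ if and only if $\sum_n a_n^2/n<\infty$. For (3), replace $a_n$ by zero outside a subsequence along which it is square summable.
\end{proof}

\begin{rem}
The uniformity in Theorem \ref{thm:upper} has a consequence for design. Choose sample sizes in $K$ different octaves, and draw one of them uniformly and independently of the processes. By the Cauchy--Schwarz inequality, the resulting Wald set has coverage error at most $CK^{-1/2}$ for every mechanism.
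\end{rem}

\section{An example: a scale parameter}\label{sec:ex}

Let $d=p=1$ and $S(x,\theta)=\theta s(x)$ with $\overline\Theta\subset(0,\infty)$. Suppose that $s$ is nonconstant and that Assumption \ref{A1} holds. The Fisher information $1/(2\tz^2)$ does not depend on the covariate. However, formula \eqref{score} below gives
\[
v(x)=\mathrm{const}\times s(x)^{-2\varpi},
\]
with $\varpi$ evaluated at $\lam_0$.

If $\lam_n=n^{-\beta}$, then $\varpi=0$, and the coverage error is polynomially small for every mechanism. If $\lam>0$ is fixed, however small, then Theorem \ref{thm:lower}(2) applies, and one jump can cause an undercoverage of $(\log n)^{-1/2}(\log\log n)^{-1}$ for all large $n$. In this model the slow convergence comes entirely from the determinant weight in \eqref{dp} and \eqref{ho}. Letting $\lam_n\to0$, proposed in \cite{EM25} for efficiency, here also changes the worst-case accuracy from logarithmic to polynomial.

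\appendix

\section{Auxiliary asymptotics}\label{app:aux}

\subsection{A class of martingales}

This appendix does not use the regression model. Let $\Psi:\R^d\to\R^{\bar d}$ be smooth and even, with bounded second derivatives, and suppose that $E[\Psi(\eta)]=0$ and $E[\Psi(\eta)^{\otimes2}]=I$. Let $g$ be a c\`adl\`ag adapted $p\times\bar d$ matrix process such that, for some $\delta_0\in(0,1/2]$,
\begin{equation}\label{gcond}
|g_t|\le C,\qquad \sumj E\int_{\II_j}|g_t-g_{t_{j-1}}|\,dt\le Cn^{-\delta_0}.
\end{equation}
With $Z_j=Z_{n,j}=\sqrt n\,\Delta_jw$, put
\begin{equation}\label{MV}
M_n=\frac1{\sqrt n}\sumj g_{t_{j-1}}\Psi(Z_j),\qquad V(t)=\int_0^tg_s^{\otimes2}ds,\qquad V=V(1).
\end{equation}
For $\Psi(z)=(z^2-1)/\sqrt2$, this is the form of the leading error term of realized variance.

\begin{prop}\label{prop}
Let $B$ be any $\F$-measurable invertible $p\times p$ matrix with $B^{\otimes2}=V$ and $E[\log^+|B^{-1}|]\le C$. Then
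\[
\big\|\big(\rho(B^{-1}M_n)\big)_n\big\|_*\lesssim1.
\]
If $B$ is non-random, then $\rho(B^{-1}M_n)\lesssim n^{-\delta}$.
\end{prop}

The proof conditions on finer and finer approximations of $B$. For an event $A$ with $P[A]>0$, we write $P^A=P[\,\cdot\mid A]$ and denote its expectation by $E^A$.

\subsection{Conditioning on an event}

\begin{lem}\label{lem:bessel}
There are decompositions $E^A[\Psi(Z_{n,j})\mid\F_{t_{j-1}}]=b_{n,j}+b'_{n,j}$ such that, with $\sI_n(A)=\sumj E^A|b_{n,j}|^2$,
\[
\sum_{k\ge0}\max_{n\in\OO_k}\sI_n(A)\lesssim\log\frac1{P[A]},
\qquad
\sup_n\sumj E^A|b'_{n,j}|\lesssim\log\frac1{P[A]}.
\]
\end{lem}

\begin{proof}
The density process of $P^A$ is a bounded martingale, so its bracket with $w$ is absolutely continuous. Girsanov's theorem for absolutely continuous measures \cite[Theorem III.3.11]{JS03} and L\'evy's characterization give a predictable $u$ such that $\tilde w=w-\int_0^\cdot u_sds$ is an $(\F_t)$-Wiener process under $P^A$.

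Let $u^K=u1_{\{|u|\le K\}}$ and $\ell=\int_0^1u^K\cdot dw-\frac12\int_0^1|u^K|^2ds$. Since $E[e^\ell]=1$, Jensen's inequality yields
\[
\frac12E^A\int_0^1|u_s^K|^2ds=E^A[\ell]\le\log E^A[e^\ell]\le\log\frac1{P[A]}.
\]
Letting $K\to\infty$, we get
\begin{equation}\label{energy}
E^A\int_0^1|u_s|^2ds\le2\log\frac1{P[A]}.
\end{equation}

In the rest of the proof, norms and martingales refer to $P^A$. Write $Z_j=\tilde Z_j+U_j$, where $\tilde Z_j=\sqrt n\,\Delta_j\tilde w$ and $U_j=\sqrt n\int_{\II_j}u_sds$. Define
\[
b_{n,j}=E^A[\p\Psi(\tilde Z_j)U_j\mid\F_{t_{j-1}}].
\]
The variable $\Psi(\tilde Z_j)$ is conditionally centered, so Taylor's formula gives $E^A|b'_{n,j}|\lesssim E^A|U_j|^2$. Since $\sum_j|U_j|^2\le\int_0^1|u_s|^2ds$, the second assertion follows from \eqref{energy}.

For $s\in\II_j$, put $\gamma_n(s)=\|E^A[\p\Psi(\tilde Z_j)u_s\mid\F_{t_{j-1}}]\|_2$. Then $\|b_{n,j}\|_2\le\sqrt n\int_{\II_j}\gamma_n(s)ds$, and hence
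\begin{equation}\label{Igamma}
\sI_n(A)\le\int_0^1\gamma_n(s)^2ds.
\end{equation}
The function $\p\Psi$ is odd and Lipschitz. It\^o's formula applied to its heat extension therefore represents each entry of $\p\Psi(\tilde Z_j)$ as $\sqrt n\int_{\II_j}\varphi_r\cdot d\tilde w_r$ with $|\varphi_r|\le C$ and no constant term.

Fix $s$ with $\|u_s\|_2<\infty$. The martingale $r\mapsto E^A[u_s\mid\F_r]$ is constant after time $s$. Let $u_{s,r}$ be the integrand in its Kunita--Watanabe projection onto $\tilde w$, and put $f(t)=\|u_{s,s-t}\|_21_{\{t<s\}}$. Then $\int_0^\infty f^2\lesssim\|u_s\|_2^2$. Computing the conditional covariance through the bracket of the two martingales gives
\[
\gamma_n(s)\lesssim\sqrt n\int_{t_{j-1}}^s\|u_{s,r}\|_2\,dr\le\sqrt n\int_0^{1/n}f(t)\,dt.
\]
The function $f$ does not depend on $n$. By Hardy's inequality,
\begin{align*}
\sum_k\max_{n\in\OO_k}\gamma_n(s)^2
&\lesssim\sum_k2^k\Big(\int_0^{2^{-k}}f\Big)^2\\
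&\le4\int_0^\infty\Big(\frac1t\int_0^tf\Big)^2dt
\le16\int_0^\infty f^2\lesssim\|u_s\|_2^2.
\end{align*}
Integrate over $s$ and use \eqref{energy} and \eqref{Igamma}.
\end{proof}

\subsection{Gaussian comparison at one frequency}

For a positive semidefinite matrix $W$, let $\sP_WF(x)=\int F(x+W^{1/2}z)\phi(z)dz$. Then $\sP_W\sP_{W'}=\sP_{W+W'}$.

\begin{lem}\label{lem:compare}
Let $F:\R^p\to[-1,1]$ be Borel, let $W_0$ be a non-random symmetric matrix, and let $0<\epsilon\le1$. Suppose that $W_0-V\ge\epsilon I$ on $A$. Then
\[
\big|E^A[\sP_{W_0-V}F(M_n)]-\sP_{W_0}F(0)\big|\lesssim\sqrt{\mathsf v\,\mathsf r}+\mathsf r,
\]
where $\mathsf v=\sP_{W_0}(F^2)(0)$ and $\mathsf r=\sI_n(A)+\epsilon^{-3}n^{-\delta_0}/P[A]$.
\end{lem}

\begin{proof}
For $|\vartheta|\le1$, put $\Lambda(x,W)=\log\sP_W(e^{\vartheta F})(x)$. Differentiating the Gaussian kernel shows that the derivatives of $\Lambda$ of order at most three are $O(\epsilon^{-3})$ on $\{W\ge\epsilon I\}$, and that
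\begin{equation}\label{HJ}
\p_W\Lambda=\tfrac12\p_x^2\Lambda+\tfrac12(\p_x\Lambda)^{\otimes2}.
\end{equation}
Let $M_{n,j}$ be the $j$th partial sum of $M_n$, and let $W_j=W_0-V(t_j)$. A subscript $j$ on $\Lambda$ or its derivatives means evaluation at $(M_{n,j},W_j)$. On $\{W_{j-1}\ge\epsilon I\}\in\F_{t_{j-1}}$, define
\begin{align*}
\mathsf a_j&=n^{-1/2}g_{t_{j-1}}^\top\p_x\Lambda_{j-1},\\
\mathsf m_j&=\frac1{2n}\tr\big\{g_{t_{j-1}}^\top\p_x^2\Lambda_{j-1}\,g_{t_{j-1}}(\Psi(Z_j)^{\otimes2}-I)\big\},
\end{align*}
and set both to zero elsewhere. On $A$ we have $W_j\ge\epsilon I$ for every $j$. There, Taylor's formula and \eqref{HJ} give
\[
\Lambda_j-\Lambda_{j-1}=\mathsf a_j\cdot\Psi(Z_j)-\tfrac12|\mathsf a_j|^2+\mathsf m_j+r_j,
\]
where
\[
|r_j|\lesssim\epsilon^{-3}\Big\{n^{-3/2}(1+|\Psi(Z_j)|^3)+\int_{\II_j}|g_t-g_{t_{j-1}}|dt\Big\}.
\]
Under $P$, the $\mathsf m_j$ are martingale differences with $\|\mathsf m_j\|_2\lesssim\epsilon^{-3}/n$. Together with \eqref{gcond}, this gives
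\[
E^A\Big|\sum_j(\mathsf m_j+r_j)\Big|\lesssim\epsilon^{-3}n^{-\delta_0}/P[A].
\]
Since $\mathsf a_j$ is $\F_{t_{j-1}}$-measurable and $\mathsf a\cdot b-|\mathsf a|^2/2\le|b|^2/2$, we also have
\[
E^A\big[\mathsf a_j\cdot\Psi(Z_j)-\tfrac12|\mathsf a_j|^2\big]
\le\tfrac12E^A|b_{n,j}|^2+C\epsilon^{-3}n^{-1/2}E^A|b'_{n,j}|.
\]
Sum over $j$, and use Lemma \ref{lem:bessel} and $\log(1/P[A])\le1/P[A]$. The result is
\[
E^A[\Lambda(M_n,W_0-V)]\le\Lambda(0,W_0)+C\mathsf r.
\]
Jensen's inequality gives $\Lambda(x,W)\ge\vartheta\sP_WF(x)$. The bound $e^t\le1+t+t^2$ for $|t|\le1$ gives $\Lambda(0,W_0)\le\vartheta\sP_{W_0}F(0)+\vartheta^2\mathsf v$. Hence
\[
\vartheta\big(E^A[\sP_{W_0-V}F(M_n)]-\sP_{W_0}F(0)\big)\le\vartheta^2\mathsf v+C\mathsf r.
\]
Take $\vartheta=\pm\min\{1,\sqrt{\mathsf r/\mathsf v}\}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\subsubsection{Discretizing the normalization}

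Let $\nu$ be the least nonnegative integer with $|B^{-1}|\le2^\nu$, so that $E[\nu]\lesssim1$. For $l\ge1$ put $\ve_l=16^{-l}$. Round each entry of $B$ to the nearest point of $(10p)^{-1}\ve_l2^{-\nu}\mathbb Z$, and multiply the resulting matrix by $1+\ve_l$. Call it $B_l$, and let $V_l=B_l^{\otimes2}$.

Then $B^{-1}B_l=(1+\ve_l)(I+\Delta)$ with $|\Delta|\le\ve_l/10$. It follows that
\begin{equation}\label{Bl}
|B^{-1}B_l-I|\le2\ve_l,\qquad(1+\ve_l)V\le V_l\le(1+5\ve_l)V.
\end{equation}
In particular, $V_{l+1}\le V_l$ and $V_l-V\ge16^{-l}4^{-\nu}I$.

Let $\mathcal A_l$ be the countable partition generated by $(\nu,B_{l-1},B_l)$, where $B_0=0$ and null atoms are discarded. Since $B$ is bounded, at most $2^{C(l+i)}$ atoms lie in $\{\nu=i\}$. Give each of these the weight $2^{-i-1-C(l+i)}$. The weights sum to at most one, so Gibbs' inequality yields
\[
\sum_{A\in\mathcal A_l}P[A]\log\frac1{P[A]}\lesssim l+E[\nu]\lesssim l.
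\]
By Lemma \ref{lem:bessel}, the numbers $\sI_{n,l}=\sum_{A\in\mathcal A_l}P[A]\,\sI_n(A)$ therefore satisfy
\begin{equation}\label{entropy}
\big\|(\sI_{n,l}^{1/2})_n\big\|_*\lesssim\sqrt l.
\end{equation}

\subsubsection{A chain of centered test functions}

Fix a convex Borel set $\sK\subset\R^p$. Put $f_l(x)=1_\sK(B_l^{-1}x)$ and
\[
\Phi_0=P[\eta\in\sK],\qquad\Phi_l=\sP_{V_l-V}f_l(M_n)\quad(l\ge1).
\]
Define $F_1=f_1-\Phi_0$ and $F_l=f_l-\sP_{V_{l-1}-V_l}f_{l-1}$ for $l\ge2$. We have $\sP_{V_l}f_l(0)=\Phi_0$ for all $l$. The semigroup property gives the first two of the relations
\begin{equation}\label{links}
\Phi_l-\Phi_{l-1}=\sP_{V_l-V}F_l(M_n),\quad
\sP_{V_l}F_l(0)=0,\quad
\sP_{V_l}(F_l^2)(0)\lesssim2^{-l}.
\end{equation}
The third is trivial for $l=1$. For $l\ge2$, regard $B$ as fixed and put
\[
\bar\eta=B_{l-1}^{-1}\{B_l\eta+(V_{l-1}-V_l)^{1/2}\eta'\}.
\]
By \eqref{Bl}, $E|\bar\eta-\eta|^2\lesssim\ve_l$. Jensen's inequality and \eqref{shell} then give
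\[
\sP_{V_l}(F_l^2)(0)\le P[1_\sK(\eta)\ne1_\sK(\bar\eta)]
\le C2^{-l}+P[|\bar\eta-\eta|>2^{-l}]\lesssim2^{-l}.
\]

To end the chain, let $F'_l$ be the indicator of the set of $x$ with $\dist(B_l^{-1}x,\p\sK)\le2^{-l}$ or $|B_l^{-1}x|>2^l$. Then $\sP_{V_l}F'_l(0)\lesssim2^{-l}$. If $x=M_n+(V_l-V)^{1/2}\eta$ and $F'_l(x)=0$, then \eqref{Bl} implies
\[
|B^{-1}M_n-B_l^{-1}x|\le2\cdot8^{-l}+\sqrt5\,4^{-l}|\eta|.
\]
The right-hand side exceeds $2^{-l}$ with probability $O(4^{-l})$. Integrating out $\eta$, we obtain
\begin{equation}\label{endlink}
|1_\sK(B^{-1}M_n)-\Phi_l|\le\sP_{V_l-V}F'_l(M_n)+C2^{-l}.
\end{equation}

\subsubsection{Summation}

For $n\ge2$ put $L_n=\lceil\delta_1\log_2n\rceil$ and $\Omega_n=\{\nu\le L_n\}$, where $\delta_1>0$ is chosen below. Let $l\le L_n$. At most $2^{CL_n}$ atoms of $\mathcal A_l$ lie in $\Omega_n$. On each of them $V_l$, $F_l$ and $F'_l$ are non-random, and Lemma \ref{lem:compare} applies with $W_0=V_l$ and $\epsilon=64^{-L_n}$.

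Choose $\delta_1$ so small that $2^{CL_n}\epsilon^{-3}n^{-\delta_0}\lesssim n^{-\delta_0/2}$, and put $\mathsf J_l=\sI_{n,l}+n^{-\delta_0/2}$. Multiply the bound of Lemma \ref{lem:compare} by $P[A]$ and sum over these atoms. The Cauchy--Schwarz inequality, \eqref{links} and \eqref{endlink} give
\begin{align*}
|E[\Phi_l-\Phi_{l-1};\Omega_n]|&\lesssim(2^{-l}\mathsf J_l)^{1/2}+\mathsf J_l,\\
E[|1_\sK(B^{-1}M_n)-\Phi_l|;\Omega_n]&\lesssim2^{-l}+\mathsf J_l.
\end{align*}
These bounds do not depend on $\sK$.

Let $L$ be the largest integer in $[0,L_n]$ such that $\mathsf J_l\le2^{-l}$ for all $1\le l\le L$. For those $l$ we have $\mathsf J_l\le(2^{-l}\mathsf J_l)^{1/2}$. Telescoping up to $L$ yields
\[
\rho(B^{-1}M_n)\lesssim\sum_{l=1}^L(2^{-l}\mathsf J_l)^{1/2}+2^{-L}+P[\Omega_n^c],
\]
which is trivially true also when $L=0$. If $L<L_n$, then $2^{-L}\le2(2^{-L-1}\mathsf J_{L+1})^{1/2}$. If $L=L_n$, then $2^{-L}\le n^{-\delta_1}$. In both cases,
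\begin{equation}\label{BE}
\rho(B^{-1}M_n)\lesssim\sum_{l\ge1}2^{-l/2}\sI_{n,l}^{1/2}+n^{-\delta}+P[\nu>\delta_1\log_2n].
\end{equation}
By \eqref{entropy} and the triangle inequality, the first term has $\|\cdot\|_*$-norm at most $C\sum_l2^{-l/2}\sqrt l<\infty$. The last term is $O(1/\log n)$ by Markov's inequality. This proves the first assertion.

If $B$ is non-random, then the partitions are trivial, $\sI_{n,l}=0$ and $\nu\lesssim1$. The second assertion then follows from \eqref{BE}. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We reduce $T_n$ to the form treated in Proposition \ref{prop}. The expansions follow \cite[Appendices A and B]{EM25}, now with rates.

\subsection{Introductory remarks}

The first term of \eqref{dp} and \eqref{ho} has the form $(e^{\lam\ell}-1)/\lam=\int_0^1\ell e^{s\lam\ell}ds$. Here $\ell$ is an even quadratic polynomial in $y$ with $\ell\le C-c|y|^2$. Thus $\zeta$ is even in $y$ and smooth in $(S,y,\lam)$ up to $\lam=0$. Its derivatives grow at most polynomially in $y$, uniformly in $x$, $\theta$ and bounded $\lam$. Since $\lam^i(1+|y|^2)^ie^{\lam\ell}$ is bounded for each $i$, we also have
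\begin{equation}\label{bounded}
|\p_\theta^k\zeta|\lesssim1/\lam,\qquad k=1,2.
\end{equation}

Put $\check X=\lx-J'$ and $x_j=\lx_{t_{j-1}}$. Splitting according to $G_j$ shows that, for bounded Lipschitz $f$,
\begin{equation}\label{riemann}
\sumj E\int_{\II_j}|f(\lx_t)-f(x_j)|dt\lesssim n^{-1/2}+n^{-\kappa}\lesssim n^{-1/2}.
\end{equation}

\subsection{Gradient and divergence}

With $\Xi_k=S^{-1/2}(\p_{\theta_k}S)S^{-1/2}$, differentiation gives
\begin{equation}\label{score}
\p_{\theta_k}\zeta=\tfrac12\mathsf d^{-\varpi}\tr\{\Xi_k\Psi_\lam(z)\},
\end{equation}
where, for \eqref{dp} and \eqref{ho} respectively,
\[
\Psi_\lam(z)=\phi(z)^\lam(z^{\otimes2}-I)+\lam K_\lam I,
\qquad
\Psi_\lam(z)=\phi(z)^\lam\Big(z^{\otimes2}-\frac I{\lam+1}\Big).
\]
We have $\phi^{\lam+1}=(\lam+1)K_\lam\,\phi(\cdot;I/(\lam+1))$. The Gaussian moment formulas then give $E[\Psi_\lam(\eta)]=0$ and, for symmetric $\Xi$,
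\begin{equation}\label{positive}
E\big[\tr\{\Xi\Psi_\lam(\eta)\}\,\eta^\top\Xi\eta\big]
=\frac{K_\lam}{\lam+1}\big\{2\tr(\Xi^2)+\iota\lam^2(\tr\Xi)^2\big\},
\end{equation}
where $\iota=1$ for \eqref{dp} and $\iota=0$ for \eqref{ho}. This is positive for $\Xi\ne0$, so the $\bar d=d(d+1)/2$ upper triangular entries of $\Psi_{\lam_0}$ are linearly independent.

Orthonormalizing them gives a function $\Psi$ as in Appendix \ref{app:aux} and a bounded Lipschitz matrix function $g$ with
\[
\p_\theta\zeta(x,\sigma(x,\tz)z,\tz;\lam_0)=g(x)\Psi(z),
\qquad\Sigma(x,\tz;\lam_0)=g(x)^{\otimes2}.
\]
Moreover, $|g(x)^\top u|\ge c|\p_\theta S(x,\tz)[u]|$ for $u\in\R^p$. Define $M_n$ and $V$ by \eqref{MV} with $g_t=g(\lx_t)$. Then \eqref{gcond} follows from \eqref{riemann}, and $V\ge c\chi I$.

Next, regard $\zeta$ as a function of $S$, and let $m(S,S_0)=\int\zeta(S,y;\lam_0)\phi(y;S_0)dy$. Its unique maximizer in $S$ is $S_0$. This follows from the positivity of the density-power divergence for \eqref{dp}, from the equality case of H\"older's inequality for \eqref{ho}, and from Gibbs' inequality when $\lam_0=0$.

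Differentiate the identity $\int\p_S\zeta(S,y;\lam_0)\phi(y;S)dy=0$. It shows that minus the Hessian of $m(\cdot,S_0)$ at $S_0$, in the direction $S_0^{1/2}\Xi S_0^{1/2}$, equals $\mathsf d^{-\varpi}/4$ times \eqref{positive}. By compactness, $m(S_0,S_0)-m(S,S_0)\ge c|S-S_0|^2$ on the range of $S(\cdot,\cdot)$. Hence
\[
\YY(\theta)=\int_0^1\big\{m(S(\lx_t,\theta),S(\lx_t,\tz))-m(S(\lx_t,\tz),S(\lx_t,\tz))\big\}dt
\]
and $\Gamma_0=-\p_\theta^2\YY(\tz)=\int_0^1\Gamma(\lx_t,\tz;\lam_0)dt$ satisfy
\begin{equation}\label{contrast}
\YY(\theta)\le-c\chi|\theta-\tz|^2,\qquad\Gamma_0\ge c\chi I.
\end{equation}

\subsection{Removing the contaminated increments}

\begin{lem}\label{lem:exp}
Each of the following has expectation $O(n^{-\delta})$:
\begin{enumerate}
\item $|n^{-1/2}\p_\theta\HH_n(\tz)-M_n|$;
\item $\sup_\theta|n^{-1}\p_\theta^k\HH_n(\theta)-\p_\theta^k\YY(\theta)|$ for $k=1,2$;
\item $|n^{-1}\sum_j\Gamma(X_{t_{j-1}},\tz;\lam_n)-\Gamma_0|$ and $|n^{-1}\sum_j\Sigma(X_{t_{j-1}},\tz;\lam_n)-V|$.
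\end{enumerate}
\end{lem}

\begin{proof}
Write $\sigma(x)=\sigma(x,\tz)$ and
\[
y_j=\sqrt n\int_{\II_j}\mu_sds+\sqrt n\int_{\II_j}\sigma(x_j+\check X_s-\check X_{t_{j-1}})\,dw_s.
\]
By the local property of stochastic integrals, $(X_{t_{j-1}},\sqrt n\Delta_jY)=(x_j,y_j)$ a.s.\ on $G_j$. Replace the first pair by the second for all $j$. By \eqref{bounded}, this changes $n^{-1/2}\p_\theta^k\HH_n$, uniformly in $\theta$, by at most $Cn^{-1/2}\lam_n^{-1}\sum_j1_{G_j^c}$. The mean of this bound is $O(n^{1/2-\kappa}/\lam_n)=O(n^{-\delta})$, so we may make the replacement.

Taylor's formula gives $y_j=\sigma(x_j)Z_j+n^{-1/2}(\mathsf q_j+\mathsf q'_j)$, where
\[
\mathsf q_j=\mu_{t_{j-1}}+n\int_{\II_j}\p_x\sigma(x_j)\big[\sigma'_{t_{j-1}}(w'_s-w'_{t_{j-1}})\big]dw_s.
\]
By Assumption \ref{A2} and Burkholder's inequality, $\mathsf q_j$ and $\mathsf q'_j$ have bounded moments of every order, and $\|\mathsf q'_j\|_2\lesssim n^{-\delta}$. Up to an $L^1$-error $O(n^{-\delta})$, the variable $n^{-1/2}\p_\theta\HH_n(\tz)$ thus equals
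\[
\frac1{\sqrt n}\sumj\p_\theta\zeta(x_j,\sigma(x_j)Z_j,\tz;\lam_n)
+\frac1n\sumj\p_y\p_\theta\zeta(x_j,\sigma(x_j)Z_j,\tz;\lam_n)[\mathsf q_j].
\]
Reversing the sign of the increments of $w'$ on $\II_j$ preserves $\mathsf q_j$ and changes the sign of $\p_y\p_\theta\zeta$. The second sum is therefore a sum of martingale differences, with $L^2$-norm $O(n^{-1/2})$. The summands of the first are martingale differences for every $\lam$. Replacing $\lam_n$ by $\lam_0$ in it costs $O(|\lam_n-\lam_0|)$ in $L^2$. This proves (1).

For (2), first fix $\theta$. Replace $y_j$ by $\sigma(x_j)Z_j$ and $\lam_n$ by $\lam_0$, replace each summand by its conditional mean, and apply \eqref{riemann}. The total $L^1$-error is $O(n^{-1/2}+|\lam_n-\lam_0|)=O(n^{-\delta})$, uniformly in $\theta$. The two random functions being compared are Lipschitz in $\theta$, with constants bounded in $L^1$. A net of mesh $\ve$ bounds the expected supremum by $C(\ve^{-p}n^{-\delta}+\ve)$. Take $\ve=n^{-\delta/(p+1)}$.

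Finally, $\Gamma$ and $\Sigma$ are bounded and Lipschitz in $(x,\theta,\lam)$. Hence (3) follows from Assumption \ref{A3} and \eqref{riemann}.
\end{proof}

\subsection{Studentization}

Halve the exponent $\delta$ of Lemma \ref{lem:exp}, and let $0<\delta'<\delta$. Consider the event on which all quantities in that lemma are at most $n^{-\delta}$, $|M_n|\le n^{\delta'}$, and $\chi\ge n^{-\delta'}$. Its complement has probability at most $Cn^{-\delta'}+P[\chi<n^{-\delta'}]$. On this event, \eqref{contrast} gives
\[
0\le n^{-1}\{\HH_n(\tes)-\HH_n(\tz)\}\le-c\chi|\tes-\tz|^2+n^{-\delta}|\tes-\tz|.
\]
Thus $|\tes-\tz|\lesssim n^{\delta'-\delta}$, and $\tes$ is an interior point for $n\ge C$. The estimating equation reads
\[
\bar\Gamma_n\sqrt n(\tes-\tz)=n^{-1/2}\p_\theta\HH_n(\tz),
\]
where $\bar\Gamma_n$ is the average of $-n^{-1}\p_\theta^2\HH_n$ over the segment from $\tz$ to $\tes$. We have
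\[
|\bar\Gamma_n-\Gamma_0|+|\hat\Gamma_n-\Gamma_0|+|\hat\Sigma_n-V|\lesssim n^{\delta'-\delta}.
\]
The eigenvalues of $\Gamma_0$ and $V$ lie in $[cn^{-\delta'},C]$. For small $\delta'$, the inversions and the square root in $T_n$ therefore magnify these errors by a factor $O(n^{C\delta'})$. Put
\[
T_n^\circ=O'V^{-1/2}M_n,\qquad
O'=(\sR\Gamma_0^{-1}V\Gamma_0^{-1}\sR^\top)^{-1/2}\,\sR\Gamma_0^{-1}V^{1/2}.
\]
Taking $\delta'$ small enough and then renaming $\delta$, we obtain
\begin{equation}\label{reduction}
P[|T_n-T_n^\circ|>n^{-\delta}]\lesssim n^{-\delta}+P[\chi<n^{-\delta'}].
\end{equation}

The rows of $O'$ are orthonormal. Complete them measurably to an orthogonal matrix $O$, and put $B=V^{1/2}O^\top$. Then $B^{\otimes2}=V$ and $|B^{-1}|^2\lesssim1/\chi$, and $T_n^\circ$ consists of the first $q$ coordinates of $B^{-1}M_n$. By \eqref{perturb},
\begin{equation}\label{final}
e_n\lesssim\rho(B^{-1}M_n)+n^{-\delta}+P[\chi<n^{-\delta'}].
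\end{equation}
The last term is $O(1/\log n)$ by Assumption \ref{A4}. Proposition \ref{prop} completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Here $\chi$ and $v$ are bounded below by positive constants, and $T_n^\circ=M_n/\sqrt V$. If $v$ is constant, then $B=\sqrt V$ is non-random. Part (1) then follows from \eqref{final} and Proposition \ref{prop}. We turn to (2), and allow constants to depend also on $x_0$, $x_1$ and $\alpha$.

\subsection{Coverage under a given jump probability}

Let $\vartheta$ be a real functional of $(w_t)_{t\le1/2}$, to be chosen below, and put $\pi=(1+\sin\vartheta)/4\in[0,1/2]$. Given $w$, let $\tau$ be uniform on $(1/2,1)$ with probability $\pi$, and infinite otherwise. Take the usual augmentation of the filtration generated by $w$ and $1_{\{\tau\le\cdot\}}$. In it, $w$ is still a Wiener process. The conditional density of $\tau$ is at most $1$ and its conditional survival probability is at least $1/2$. Hence $P[\tau\in\II_j\mid\F_{t_{j-1}}]\le2/n$.

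Put $v_i=v(x_i)$, $\psi=v_0^{-1/2}g(x_0)\Psi$ and $n'=\lfloor n/2\rfloor$. Define
\begin{gather*}
\xi_n=\frac1{\sqrt{n'}}\sum_{j\le n'}\psi(Z_{n,j}),\qquad
r(t)=\frac{v_0/2}{v_0(t\wedge1)+v_1(1-t)^+},\\
Q_r(x)=P\big[|\sqrt r\,x+\sqrt{1-r}\,\eta|\le z_\alpha\big].
\end{gather*}
The values $r(t)$, $t>1/2$, lie in a compact subset of $(0,1)$, and $r(\infty)=1/2$.

Condition on $\tau$ and on $w$ up to time $t_{n'+1}$. The terms of $M_n$ with $j\ge n'+2$ are then independent and centered, with total variance $V-v_0/2+O(1/n)$. The term $j=n'+1$ has $L^1$-norm $O(n^{-1/2})$. Apply the classical Berry--Esseen theorem at the thresholds $z_\alpha\pm n^{-\delta}$ and use \eqref{reduction}. This gives
\[
P[|T_n|\le z_\alpha]=E[Q_{1/2}(\xi_n)]+E[\pi D(\xi_n)]+O(n^{-\delta}),
\]
where $D=2\int_{1/2}^1(Q_{r(t)}-Q_{1/2})dt$ is bounded, smooth and Lipschitz.

The functions $Q_r$ have total variation at most $2$, and $E[Q_r(\eta)]=1-\alpha$. A second application of the Berry--Esseen theorem gives $E[D(\xi_n)]=O(n^{-1/2})$ and
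\begin{equation}\label{cov}
P[|T_n|\le z_\alpha]=1-\alpha+\tfrac14\operatorname{Cov}(\sin\vartheta,D(\xi_n))+O(n^{-\delta}).
\end{equation}
Further, $E[Q_r(\eta)(\eta^2-1)]=-2z_\alpha\phi(z_\alpha)r$, and $r(t)-1/2$ has the sign of $v_0-v_1$ on $(1/2,1)$. Hence
\[
D_2:=E[D(\eta)(\eta^2-1)]\ne0.
\]

\subsection{Independent statistics for the octaves}

By \eqref{score} and \eqref{positive}, there is a unit vector $\mathsf e\in\R^d$ with $\psi_2:=E[\psi(\eta)\{(\mathsf e\cdot\eta)^2-1\}]\ne0$. For $m\ge1$, let $\mathsf h_{m,i}$, $1\le i\le2^{m-1}$, be the $L^2$-normalized Haar functions of the dyadic intervals of length $2^{-m}$ in $[0,1/2]$. The variables $\mathsf w_{m,i}=\int\mathsf h_{m,i}\,\mathsf e\cdot dw$ are i.i.d.\ standard normal. Put
\[
U_m=2^{-m/2}\sum_i(\mathsf w_{m,i}^2-1),\qquad H_m=U_m^2-1.
\]
The $H_m$ are independent and centered, and their moments of each order are bounded in $m$. Let $\mathcal G_m$ be generated by the process $w-\mathsf e\sum_i\mathsf w_{m,i}\int_0^\cdot\mathsf h_{m,i}$. It is independent of $(\mathsf w_{m,i})_i$, and every $H_{m'}$ with $m'\ne m$ is $\mathcal G_m$-measurable.

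\begin{lem}\label{lem:haar}
Let $n\in\OO_k$ with $k\ge4$, and put $\varrho_{n,m}=E[\xi_nU_m]$.
\begin{enumerate}
\item If $E[R\mid\mathcal G_m]=0$, then $|E[R\,D(\xi_n)]|\lesssim2^{-|m-k|/2}\|R\|_2$.
\item If $m-k$ is fixed and $n\to\infty$, then $E[H_mD(\xi_n)]=D_2\varrho_{n,m}^2+o(1)$.
\item $|\varrho_{n,k-3}|\ge c$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\gamma_{ij}=\sqrt n\int_{\II_j}\mathsf h_{m,i}$ for $j\le n'$. Bessel's inequality gives $\sum_{i,j}\gamma_{ij}^2\le2^{m-1}$. Also, $\gamma_{ij}=0$ unless an endpoint of $\II_j$ is interior to the support of $\mathsf h_{m,i}$. This leaves at most two indices $i$ for each $j$, and $\gamma_{ij}^2\le n2^{-m}$. Combining the two bounds,
\[
\frac1{n'}\sum_{i,j}\gamma_{ij}^2\lesssim2^{-|m-k|}.
\]
With the process generating $\mathcal G_m$ held fixed,
\[
\frac{\p\xi_n}{\p\mathsf w_{m,i}}=\frac1{\sqrt{n'}}\sum_{j\le n'}\gamma_{ij}\,\mathsf e\cdot\p\psi(Z_j).
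\]
The summands are independent, and they are centered because $\p\psi$ is odd. The Gaussian Poincar\'e inequality, applied conditionally on $\mathcal G_m$, thus gives
\[
\|D(\xi_n)-E[D(\xi_n)\mid\mathcal G_m]\|_2^2\lesssim2^{-|m-k|}.
\]
This proves (1).

For (2), the summands of $\xi_n$ and $U_m$ depend on increments of $w$ over intervals of length $O(1/n)$. Grouping them by location writes $(\xi_n,U_m)$ as a sum of $O(n)$ centered $1$-dependent vectors, each with $L^4$-norm $O(n^{-1/2})$. Along any subsequence on which $\varrho_{n,m}\to\varrho$, the pair therefore converges in law to a normal pair $(\xi,U)$ with unit variances and correlation $\varrho$. For this pair, $E[U^2-1\mid\xi]=\varrho^2(\xi^2-1)$. Uniform integrability gives (2).

For (3), Gaussian regression gives $E[\psi(Z_j)(\mathsf w_{m,i}^2-1)]=\psi_2\gamma_{ij}^2$, so
\[
\varrho_{n,m}=\psi_2(2^mn')^{-1/2}\sum_{i,j}\gamma_{ij}^2.
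\]
If $m=k-3$, the left half of the support of each $\mathsf h_{m,i}$ contains some $\II_j$. For that $j$ we have $\gamma_{ij}^2=2^m/n\ge1/16$. This proves (3).
\end{proof}

\subsection{Choice of the mechanism}

Let $\mathsf c=(\mathsf c_m)_{m\ge1}$ be nonnegative, with $\ell^2$-norm $|\mathsf c|\le1$. Put $s_m=-\sgn(D_2)\,\mathsf c_m$ and
\[
\vartheta_m=\sum_{m'\le m}s_{m'}H_{m'},\qquad\vartheta=\lim_m\vartheta_m\quad\text{in }L^2.
\]
The martingale differences of $\sin\vartheta$ with respect to $\sigma(H_1,\dots,H_m)$ are
\[
\mathsf d_m=\operatorname{Im}\Big\{e^{\mathrm i\vartheta_{m-1}}
\big(e^{\mathrm is_mH_m}-E[e^{\mathrm is_mH_m}]\big)\,E[e^{\mathrm i(\vartheta-\vartheta_m)}]\Big\}.
\]
The middle factor differs from $\mathrm is_mH_m$ by $O(\mathsf c_m^2)$ in $L^2$. The product of the other two factors is $\mathcal G_m$-measurable, has modulus at most one, and differs from $1$ by $O(|\mathsf c|)$ in $L^2$. Therefore
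\[
\mathsf d_m=s_mH_m+R_m,\qquad E[R_m\mid\mathcal G_m]=0,\qquad\|R_m\|_2\lesssim\mathsf c_m|\mathsf c|.
\]
For $n\in\OO_k$, Lemma \ref{lem:haar}(1) now gives
\begin{equation}\label{covexp}
\operatorname{Cov}(\sin\vartheta,D(\xi_n))
=\sum_ms_mE[H_mD(\xi_n)]+O\Big(|\mathsf c|\sum_m\mathsf c_m2^{-|m-k|/2}\Big).
\end{equation}

Given $(a_n)$ with $\|a\|_*<\infty$, define
\[
\bar a_m=\sum_{k\ge0}2^{-|m-k|/4}\Big(\max_{n\in\OO_k}a_n+\frac1{k+1}\Big).
\]
This sequence is square summable by Young's inequality, and $\bar a_m\le2^{|m-k|/4}\bar a_k$ for all $m,k$. Take $\mathsf c_m=N\bar a_m1_{\{m\ge m_0\}}$, where $N$ and $m_0$ are chosen below.

We split the first sum in \eqref{covexp}, for $k\ge m_0+3$ and a fixed integer $i_0\ge3$.
\begin{itemize}
\item By Lemma \ref{lem:haar}(1), the terms with $|m-k|>i_0$ contribute at most $C2^{-i_0/4}\mathsf c_k$.
\item By Lemma \ref{lem:haar}(2), each of the other terms is at most $o(\mathsf c_k)$.
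\item By Lemma \ref{lem:haar}(2) and (3), the term $m=k-3$ is at most $-(c-o(1))\mathsf c_k$.
\end{itemize}
Let $n\to\infty$ and then $i_0\to\infty$. We obtain
\[
\tfrac14\operatorname{Cov}(\sin\vartheta,D(\xi_n))\le-\big(c_*-C_*|\mathsf c|-o(1)\big)\,\mathsf c_k,
\]
where $c_*,C_*>0$ do not depend on $N$ or $m_0$. Choose $N=4/c_*$, and then choose $m_0$ so large that $|\mathsf c|\le\min\{1,c_*/(2C_*)\}$. By \eqref{cov},
\[
P[|T_n|\le z_\alpha]\le1-\alpha-(2-o(1))\,\bar a_k+O(n^{-\delta}),\qquad n\in\OO_k.
\]
Since $\bar a_k\ge a_n+1/(k+1)$, the bound \eqref{under} holds for all large $n$. \qed

\end{document}
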